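# On the Emergence of Linear Behavior via Spatial Averaging: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averages over large populations of nonlinear subsystems often evolve linearly. Ahmed, Ahmed and Nozari explain this by a theorem stating that, in a mixing population, the conditional mean of the next average state converges pointwise to a linear function of the present average state and noise. We show that the theorem is false as stated, and we give a short, self-contained proof of a corrected form. Under exactly their hypotheses for linearly indexed populations, the conditional mean given an observation with small Gaussian error is asymptotically a fixed matrix times the logarithmic gradient of the observation's density. If the noises and initial states also have uniformly bounded moments of some order $p>2$, we obtain their linear map at every point, by letting the population grow and then letting the error vanish. Exact conditioning is recovered on the support of the limit under an equicontinuity condition. The argument extends to spatially embedded populations with bounded variables and no large clusters, which includes Poisson locations. It rests on one approximate integration by parts and invokes no limit theorem for dependent variables.

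## 1. Introduction

A large network can look much simpler from a distance than its components do up close. Neurons, for example, are strongly nonlinear, yet macroscopic recordings of the resting brain are well described by linear models [3]. Ahmed, Ahmed and Nozari [1] attribute this to spatial averaging. Their main result [1, Thm. 4.8] asserts that the averaged dynamics of a $\rho$-mixing population become linear as the population grows. A companion result [1, Thm. 5.8] treats subsystems located in Euclidean space. All references to [1] are to its September 2025 version.

Neither statement can be proved at its printed strength, because both are false. We identify the necessary repairs and prove the repaired statements by a direct route.

### Literature Review

Independent, identical subsystems were studied in [2]. The proof in [1] imports a central limit theorem (CLT) for mixing sequences, extends it to vectors, and passes from convergence in distribution to convergence of conditional means. Its spatial version goes through a functional limit theorem.

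Two of these steps fail. First, the CLT as quoted in [1, Prop. 3.3] has no Lindeberg-type hypothesis. Second, convergence in distribution does not control conditional means. The latter difficulty is well known: see [12, 13] for sufficient conditions, and [14] for conditioning on sums of independent variables.

Our tools have classical origins. Ibragimov [4] proved the CLT for stationary $\rho$-mixing sequences with $2+\epsilon$ moments, and Lemma 3.3 is a version of his doubling argument. Nonstationary sequences and fields are treated in [5, 6]. Separated blocks go back to Bernstein. We use Stein's integration by parts [9] in the characteristic-function form of Tikhomirov [10], and the formula it yields is a relative of Tweedie's formula [11]. The random signs in Lemma 5.2 are due to Bradley [7] and to Bryc and Smoleński [8]. We prove every estimate for dependent variables that we use.

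### Statement of Contributions

*First*, under exactly the hypotheses of [1, Thm. 4.8], we compute the asymptotic conditional mean given a slightly noisy observation of the averages (Theorem 4.3(i)). The proof consists of two elementary lemmas and a Fourier inversion.

*Second*, we obtain the linear map of [1] at every point as the observation error vanishes, whenever the present averages are asymptotically Gaussian. This covers every case in which the CLT step of [1] is valid. The same integration by parts shows that bounded moments of order $p>2$ suffice for it. Exact conditioning follows, on the support of the limit, under equicontinuity (Corollary 4.4).

*Third*, we extend these conclusions to spatial populations with bounded variables and no large clusters (Theorem 5.3).

*Fourth*, we give counterexamples showing that the change in conditioning, the condition on the noise and the condition on clusters cannot simply be omitted.

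## 2. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, $\dagger$ for the pseudoinverse, and $\Rightarrow$ for convergence in distribution. The imaginary unit is $\mathrm i$. The density of $\mathcal N(0,\delta^2I)$ is $\varphi_\delta$. Gaussian laws may be degenerate. The letter $c$ denotes a constant that may change from line to line.

## 3. Preliminaries: Mixing Sequences

**Definition 3.1 ($\rho$-mixing).** The *maximal correlation* of two families of random variables is the supremum of $|\mathrm{Corr}(F,G)|$ over real square-integrable functions $F$ of the first family and $G$ of the second. For a sequence, $\varrho(r)$ is the supremum over $j$ of the maximal correlation between the terms of index at most $j$ and those of index at least $j+r$. The sequence is *$\rho$-mixing* if $\varrho(r)\to0$.

If the maximal correlation is at most $\rho$, then real $F,G$ satisfy
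$$|\mathbb E[FG]-\mathbb EF\,\mathbb EG|\le\rho\|F\|_2\|G\|_2. \tag{1}$$
Complex $F,G$ satisfy the same bound with $2\rho$ in place of $\rho$.

For centered real $U,V$, define
$$\Delta(U,V)=\mathbb E[Ue^{\mathrm iV}]-\mathrm i\,\mathbb E[UV]\,\mathbb E[e^{\mathrm iV}].$$
This is the error in Gaussian integration by parts. Since $v\mapsto e^{\mathrm iv}$ is 1-Lipschitz, $|\Delta(U,V)|\le2\|U\|_2\|V\|_2$, and $\Delta$ is Lipschitz on bounded subsets of $L^2\times L^2$.

The next lemma is the core of the paper. It asks for a higher moment of $U$ only.

**Lemma 3.2 (Approximate integration by parts).** Let $2<p\le4$, and let $(U_l,V_l)$, $l=1,\dots,k$, be centered real pairs with $\|U_l\|_p,\|V_l\|_2\le L/\sqrt k$. Suppose that, for each $l$, the first $l$ pairs and the remaining pairs have maximal correlation at most $\rho$. Then $U=\sum U_l$ and $V=\sum V_l$ satisfy
$$|\Delta(U,V)|\le c\,(k^{1/p-1/2}+k\rho),$$
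where $c$ depends only on $L$.

*Proof.* Fix $l$ and write $e^{\mathrm iV}=Pe^{\mathrm iV_l}F$, where $P$ and $F$ collect the earlier and later factors. Put $\kappa=\mathbb EP\,\mathbb EF$, so that $|\kappa|\le1$. For any function $G$ of $(U_l,V_l)$, two applications of (1) give
$$\mathbb E[PGF]=\kappa\,\mathbb EG+O(\rho\|G\|_2).$$
Taking $G=e^{\mathrm iV_l}$ and then $G=U_le^{\mathrm iV_l}$, we get
$$\mathbb Ee^{\mathrm iV}=\kappa+O(k^{-1/2}+\rho),\qquad \mathbb E[U_le^{\mathrm iV}]=\kappa\,\mathbb E[U_le^{\mathrm iV_l}]+O(\rho).$$
Let $\gamma=2-2/p\in[1,2]$. Then $|e^{\mathrm iv}-1-\mathrm iv|\le2|v|^\gamma$, so Hölder's inequality gives
$$\big|\mathbb E[U_le^{\mathrm iV_l}]-\mathrm i\,\mathbb E[U_lV_l]\big|\le2\|U_l\|_p\|V_l\|_2^\gamma=O(k^{1/p-3/2}).$$
Finally, $\mathbb E[U_lV_l]=O(1/k)$, and $\mathbb E[U_lV]=\mathbb E[U_lV_l]+O(\rho)$ by (1). Together these estimates give $\Delta(U_l,V)=O(k^{1/p-3/2}+\rho)$. Sum over $l$. ∎

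The second lemma supplies the higher moment.

**Lemma 3.3 (Moments of block sums).** Let $u_1,u_2,\dots$ be centered, $\rho$-mixing and bounded in $L^p$, where $2<p\le4$. Put $\sigma_N=\|u_1+\dots+u_N\|_2$. Suppose that $\sigma_{kN}/\sigma_N\to\sqrt k$ for every integer $k\ge1$, and that every sum of $N$ consecutive terms has $L^2$ norm at most $c\sigma_N$. Then
$$\sigma_N\to\infty,\qquad \sigma_{\lfloor N/k\rfloor}/\sigma_N\to k^{-1/2}, \tag{2}$$
and
$$a_N:=\sup_{M\ge0}\|u_{M+1}+\dots+u_{M+N}\|_p=O(\sigma_N).$$

*Proof.* Choose $r$ with $\varrho(r)\le1/2$ and
$$\lambda:=2^{1/p}+\varrho(r)^{1/p}<\sqrt2.$$

We first check (2). For $N\ge j+r$, let $X=u_1+\dots+u_j$ and $Y=u_{j+r}+\dots+u_N$. By (1), $\|X+Y\|_2^2\ge\frac34\|X\|_2^2$, and so $\sigma_N\ge\sigma_j/2-cr$. The sequence $\sigma_j$ is unbounded because $\sigma_{2j}/\sigma_j\to\sqrt2$. Hence $\sigma_N\to\infty$. The second part of (2) follows since $|\sigma_N-\sigma_{k\lfloor N/k\rfloor}|\le ck$.

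Now put $\ell=\lfloor N/2\rfloor$. Up to adding or removing $2r$ terms, a sum of $N$ consecutive terms equals $X+Y$, where $X$ and $Y$ are sums over two blocks of length $\ell$ at distance $r$. We use
$$|X+Y|\le\max(|X|,|Y|)+|XY|^{1/2}.$$
The maximum has $L^p$ norm at most $2^{1/p}a_\ell$. Since $p/2\le2$, inequality (1) gives
$$\mathbb E|XY|^{p/2}\le(c\sigma_\ell)^p+\varrho(r)a_\ell^p.$$
Therefore $a_N\le\lambda a_\ell+c\sigma_\ell+cr$. By (2) and $\lambda<\sqrt2$, there is $\lambda'<1$ such that
$$a_N/\sigma_N\le\lambda'\,a_\ell/\sigma_\ell+c$$
for all large $N$. By induction, $a_N/\sigma_N$ is bounded. ∎

## 4. Linearizing Effect of Spatial Averaging on Sequences of Systems

### 4.1 Problem Formulation

Consider the population
$$x_j(t+1)=f_j\big(x_{\mathcal N_j}(t),w_j(t)\big),\qquad j=1,2,\dots \tag{3}$$
Here $x_j\in\mathbb R^n$, $w_j\in\mathbb R^m$, the maps $f_j$ are measurable, and $\mathcal N_j=\{l\ge1:|l-j|\le\tau\}$ for a fixed finite $\tau$. As in the assumptions of [1], there is one infinite population, and we average its first $N$ members. Put
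$$y_j(t)=(x_j(t),w_j(t)),\qquad z_j(t)=(x_j(t+1),y_j(t)).$$
For a positive function $h$ that does not depend on $t$, a bar denotes the centered, normalized sum
$$\bar u=\frac1{b_N}\sum_{j\le N}(u_j-\mathbb Eu_j),\qquad b_N=\sqrt{Nh(N)}.$$
We usually suppress $t$ and write $\bar x^+$ for $\bar x(t+1)$.

**Assumption 4.1 (The hypotheses of [1, Thm. 4.8]).** For every $t$:

- **(A1)** The noises are centered and have uniformly bounded second moments.
- **(A2)** For each vector $\theta$ there is $c$ such that, for all $M$ and $N$,
$$\mathrm{Var}\sum_{j=M+1}^{M+N}\theta^Tz_j\le c\,\mathrm{Var}\sum_{j=1}^N\theta^Tz_j.$$
- **(A3)** The families $\{x_j(t)\}_j$ and $\{w_j(t)\}_j$ are independent.
- **(A4)** The maps $f_j$ are uniformly bounded.
- **(A5)** The sequence $\{y_j(t)\}_j$ is $\rho$-mixing, $\mathrm{Cov}(\bar y(t))$ has a finite limit, and $h(kN)/h(N)\to1$ for every integer $k\ge1$.

In addition, at the time under consideration, $\mathrm{Cov}(\bar x^+,\bar y)$ converges to a matrix $\Gamma=[\Gamma_x\ \ \Gamma_w]$.

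In particular, $\mathrm{Cov}(\bar z)$ converges. The claim of [1] is that, for all $\upsilon=(\xi,\omega)$,
$$\mathbb E[\bar x^+\mid\bar y=\upsilon]\to A_\infty\xi+B_\infty\omega. \tag{4}$$
The matrices are defined from the distributional limits $\bar x_\infty^+,\bar x_\infty,\bar w_\infty$ by
$$A_\infty=\mathrm{Cov}(\bar x^+_\infty,\bar x_\infty)\,\mathrm{Cov}(\bar x_\infty)^\dagger,\qquad B_\infty=\mathrm{Cov}(\bar x^+_\infty,\bar w_\infty)\,\mathrm{Cov}(\bar w_\infty)^\dagger.$$

An exact value of $\bar y$ can reveal microscopic information (Example 4.5). We therefore observe $\bar y+\delta g$, where $\delta>0$ and $g$ is an independent standard Gaussian vector. The density of this observation and the corresponding conditional mean are
$$q_{N,\delta}(\upsilon)=\mathbb E\varphi_\delta(\upsilon-\bar y),\qquad \mu_{N,\delta}(\upsilon)=\frac{\mathbb E[\bar x^+\varphi_\delta(\upsilon-\bar y)]}{q_{N,\delta}(\upsilon)}.$$
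Both are defined at every point. By (A3), $q_{N,\delta}(\upsilon)=q^x_{N,\delta}(\xi)\,q^w_{N,\delta}(\omega)$, the product of the two marginal densities.

**Problem 1 (Linearity of the averaged dynamics).** Find the asymptotic form of $\mu_{N,\delta}$, and give conditions under which
$$\lim_{\delta\to0}\lim_{N\to\infty}\mu_{N,\delta}(\xi,\omega)=A_\infty\xi+B_\infty\omega\quad\text{for all }\xi,\omega. \tag{5}$$

At an atom of $\bar y$, letting $\delta\to0$ with $N$ fixed gives the left side of (4). In this sense, (4) and (5) differ in the order of the two limits.

### 4.2 Integration by Parts for Population Averages

**Proposition 4.2 (Asymptotic integration by parts).** Under Assumption 4.1, let $u_j=\alpha^T(z_j-\mathbb Ez_j)$ and $v_j=\beta^T(z_j-\mathbb Ez_j)$ for fixed vectors $\alpha,\beta$. If $\sup_j\|u_j\|_p<\infty$ for some $p>2$, then $\Delta(\bar u,\bar v)\to0$.

*Proof.* We may take $p\le4$. Each $z_j$ is a function of the $y_l$ with $|l-j|\le\tau$, so $\{z_j\}$ is $\rho$-mixing. Let $\varrho$ be its coefficient. By (A2) and the convergence of $\mathrm{Cov}(\bar z)$, every sum of $\ell$ consecutive $v_j$ has $L^2$ norm at most $cb_\ell$. In particular, the $v_j$ are bounded in $L^2$.

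If $\|\bar u\|_2\to0$, the claim is immediate. Otherwise $\sigma_N/b_N$ has a positive limit, so Lemma 3.3 applies to $\{u_j\}$, and (2) also holds for $b_N$.

Fix $k$ and $r$. Starting at index 1, take $k$ blocks of length $\ell=\lfloor N/k\rfloor$, with gaps of $r$ indices between them. Let $U_l$ and $V_l$ be the block sums divided by $b_N$. The union of the blocks differs from $\{1,\dots,N\}$ in a bounded number of indices. Hence $\sum U_l-\bar u\to0$ and $\sum V_l-\bar v\to0$ in $L^2$. For large $N$,
$$\|U_l\|_p,\ \|V_l\|_2\le cb_\ell/b_N\le L/\sqrt k,$$
with $L$ independent of $k$ and $r$. Lemma 3.2 now gives
$$\limsup_N|\Delta(\bar u,\bar v)|\le c\,\big(k^{1/p-1/2}+k\varrho(r)\big).$$
Let $r\to\infty$ and then $k\to\infty$. ∎

### 4.3 Asymptotic Linearity Under Spatial Averaging

**Theorem 4.3 (Averaged dynamics).** Let Assumption 4.1 hold.

**(i)** For every $\delta>0$ and all $\xi,\omega$, as $N\to\infty$,
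$$\mu_{N,\delta}(\xi,\omega)=-\Gamma_x\nabla\log q^x_{N,\delta}(\xi)-\Gamma_w\nabla\log q^w_{N,\delta}(\omega)+o(1). \tag{6}$$

**(ii)** The average $\bar x(t)$ has a centered Gaussian limit if the centered states at time $t$ are bounded in $L^p$ for some $p>2$. This is automatic for $t\ge1$. Likewise, $\bar w(t)$ has a centered Gaussian limit if the noises at time $t$ are bounded in $L^p$ for some $p>2$.

**(iii)** If $\bar x(t)$ and $\bar w(t)$ have centered Gaussian limits, then so does $\bar z(t)$, and (5) holds.

*Proof.* (i) By (A4), Proposition 4.2 applies to each coordinate of $\bar x^+$. Thus, for every $\theta$,
$$\mathbb E[\bar x^+e^{\mathrm i\theta^T\bar y}]-\mathrm i\,\Gamma\theta\,\mathbb Ee^{\mathrm i\theta^T\bar y}\to0. \tag{7}$$
The left side has norm at most $c\|\theta\|$. Multiply it by $(2\pi)^{-n-m}e^{-\mathrm i\theta^T\upsilon-\delta^2\|\theta\|^2/2}$ and integrate over $\theta$. Fourier inversion and dominated convergence give
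$$\mathbb E[\bar x^+\varphi_\delta(\upsilon-\bar y)]+\Gamma\nabla q_{N,\delta}(\upsilon)\to0.$$
Since $\bar y$ is bounded in $L^2$, Chebyshev's inequality gives $\inf_Nq_{N,\delta}(\upsilon)>0$. Dividing by $q_{N,\delta}(\upsilon)$ proves (6).

(ii) Let $u,v$ be as in Proposition 4.2, and put $\psi_N(s)=\mathbb Ee^{\mathrm i(s\bar u+\bar v)}$. Write $\sigma^2=\lim\mathbb E\bar u^2$ and $\chi=\lim\mathbb E[\bar u\bar v]$. The proposition, applied to $u$ and $su+v$, gives
$$\psi_N'(s)=-(s\sigma^2+\chi)\psi_N(s)+o(1),$$
with an error that is uniformly bounded for $0\le s\le1$. Multiply by $e^{s^2\sigma^2/2+s\chi}$ and integrate over $[0,1]$ to obtain
$$\mathbb Ee^{\mathrm i(\bar u+\bar v)}=e^{-\sigma^2/2-\chi}\,\mathbb Ee^{\mathrm i\bar v}+o(1). \tag{8}$$
Take $v=0$, and let $\bar u$ be any linear functional of $\bar x$ or of $\bar w$. Lévy's continuity theorem proves (ii).

(iii) By (A3), $\bar y\Rightarrow\mathcal N(0,\Sigma)$ with $\Sigma$ block diagonal. Apply (8) with $\bar u=\alpha^T\bar x^+$ and $\bar v=\theta^T\bar y$. It shows that $\bar z$ has a centered Gaussian limit with $\mathrm{Cov}(\bar x_\infty^+,\bar y_\infty)=\Gamma$. In particular, $\Gamma$ vanishes on $\ker\Sigma$, and $\Gamma\Sigma^\dagger=[A_\infty\ \ B_\infty]$.

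The functions $\varphi_\delta$ and $\nabla\varphi_\delta$ are bounded and continuous. Hence $q_{N,\delta}$ and its gradient converge pointwise to the density of $\mathcal N(0,\Sigma+\delta^2I)$ and its gradient. By (6),
$$\mu_{N,\delta}(\upsilon)\to\Gamma(\Sigma+\delta^2I)^{-1}\upsilon.$$
As $\delta\to0$, the right side tends to $\Gamma\Sigma^\dagger\upsilon$, because $\Gamma$ vanishes on $\ker\Sigma$. ∎

Formula (6) explains the linearizing effect. Given the law of $\bar y$, the maps $f_j$ enter only through the matrix $\Gamma$. For $t\ge1$, part (ii) makes the state term of (6) asymptotically linear with no assumption beyond those of [1]. Only the noise term can remain nonlinear.

Exact conditioning requires that the conditional means do not oscillate on small scales.

**Corollary 4.4 (Exact conditioning).** In the setting of Theorem 4.3(iii), let $\mu_N$ be a version of $\mathbb E[\bar x^+\mid\bar y=\cdot\,]$, and let $\upsilon$ lie in the range of $\Sigma$. If
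$$\lim_{\epsilon\to0}\limsup_{N\to\infty}\sup_{\|\upsilon'-\upsilon\|\le\epsilon}\|\mu_N(\upsilon')-\mu_N(\upsilon)\|=0, \tag{9}$$
then (4) holds at $\upsilon$.

*Proof.* Put $K=\Gamma\Sigma^\dagger$ and $\phi(y)=\max(\epsilon-\|y-\upsilon\|,0)$. The Gaussian residual $\bar x_\infty^+-K\bar y_\infty$ is centered and independent of $\bar y_\infty$. Since $\bar z$ is bounded in $L^2$,
$$\mathbb E[(\mu_N(\bar y)-K\bar y)\phi(\bar y)]=\mathbb E[(\bar x^+-K\bar y)\phi(\bar y)]\to0.$$
Also $\mathbb E\phi(\bar y)\to\mathbb E\phi(\bar y_\infty)>0$. Therefore $\limsup_N\|\mu_N(\upsilon)-K\upsilon\|$ is at most $c\epsilon$ plus the upper limit in (9). Let $\epsilon\to0$. ∎

Conversely, (9) is necessary for (4) to hold uniformly near $\upsilon$.

### 4.4 Necessity of the Corrections

In both examples $n=m=1$, $\tau=0$ and $h=1$. The noises are independent over $j$ and $t$. The initial states are independent of each other and of the noises, and $x_j(0)$ has the law of $x_j(1)$.

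**Example 4.5 (Exact conditioning fails for bounded i.i.d. subsystems).** Let $w_j(t)$ be uniform on $\{\pm1,\pm\sqrt2\}$, and let $x_j(t+1)=\operatorname{sign}w_j(t)$. The $z_j$ are i.i.d., bounded and centered, with nonsingular covariance. Thus Assumption 4.1 holds.

Write $\sum_{j\le N}w_j=a+b\sqrt2$ with integers $a,b$. The sum determines $a$ and $b$, and $\bar x^+=(a+b)/\sqrt N$. Consider the event $\{\bar x=0,\ \bar w=1\}$.

- For $N=4l^2$, it has positive probability and forces $(a,b)=(2l,0)$, so $\bar x^+=1$.
- For $N=8l^2$, it has positive probability and forces $(a,b)=(0,2l)$, so $\bar x^+=1/\sqrt2$.

The left side of (4) therefore has no limit at $(0,1)$. This disproves [1, Thm. 4.8]. Placing subsystem $j$ at the point $j-1\in\mathbb R$ disproves [1, Thm. 5.8] as well.

**Example 4.6 (Bounded noise variance does not give linearity).** Let
$$x_j(t+1)=\sin w_j(t),\qquad w_j=g_j+\sqrt j\,\epsilon_j.$$
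Here $g_j$ is standard Gaussian. The independent variable $\epsilon_j$ equals $1$ or $-1$ with probability $1/(2j)$ each, and is otherwise $0$. Then
$$\mathbb Ew_j^2=2,\qquad\mathbb E[w_j\sin w_j]\to e^{-1/2},\qquad\mathbb E\sin^2w_j\to(1-e^{-2})/2.$$
The independent vectors $z_j$ thus have positive definite covariances with a positive definite limit. Assumption 4.1 follows, with $\Gamma_x=0$ and $\Gamma_w=e^{-1/2}$. However,
$$\mathbb Ee^{\mathrm i\theta\bar w}=e^{-\theta^2/2}\prod_{j\le N}\Big(1-\frac{1-\cos(\theta\sqrt{j/N})}{j}\Big)\to\exp\Big(-\frac{\theta^2}2-\int_0^1\frac{1-\cos(\theta\sqrt s)}s\,ds\Big).$$
The limit law is not Gaussian, since the exponent has a nonzero $\theta^4$ term. Being a convolution with a Gaussian, it has a smooth positive density $q$. By (6), the double limit in (5) equals
$$-e^{-1/2}q'(\omega)/q(\omega),$$
which is not linear because $q$ is not Gaussian.

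Exact conditioning gives the same limit. Indeed, $\bar x$ is independent of $(\bar x^+,\bar w)$. For $N\ge2$, independence across $j$ gives
$$|\mathbb Ee^{\mathrm i\theta\bar w}|\le e^{-\theta^2/2},\qquad|\mathbb E[\bar x^+e^{\mathrm i\theta\bar w}]|\le\sqrt2\,|\theta|e^{-\theta^2/4}.$$
We may therefore invert (7) in the noise variable with $\delta=0$. So (4) fails here even for the continuous version of the conditional mean.

## 5. Linearizing Effect of Spatial Averaging on Spatially Embedded Systems

### 5.1 Problem Formulation

Give subsystem $j$ a location $r_j\in\mathbb R^d$, and let $\mathcal N_j=\{l:\|r_l-r_j\|\le\tau\}$ in (3). Bars now denote centered sums over the $N_R$ subsystems with $\|r_j\|\le R$, divided by $b_R=\sqrt{N_Rh(N_R)}$. Let $\varrho^*(r)$ be the supremum of the maximal correlations between two subfamilies whose locations are at distance at least $r$. The family is *$\rho^*$-mixing* if $\varrho^*(r)\to0$. We again seek (5), now with $R\to\infty$.

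**Assumption 5.1 (Spatial populations).**

- **(S1)** Assumption 4.1 holds without (A2), with $\rho^*$-mixing in place of $\rho$-mixing, and with uniformly bounded noises. The function $h$ is slowly varying in Karamata's sense, of which we use only the consequence $h(N)\ge N^{-o(1)}$.
- **(S2)** $N_R/R^d$ has a finite positive limit.
- **(S3)** Each unit lattice cube contains at most $R^{o(1)}$ of the locations with $\|r_j\|\le R$, uniformly over cubes.
- **(S4)** Either $t\ge1$, or the initial states are uniformly bounded.

Conditions (S1) and (S2) come from [1], whose spatial argument also uses Karamata's notion. Conditions (S3) and (S4) are added here. The moment hypothesis (A2\*) of [1] is not needed.

### 5.2 $\rho^*$-Mixing Families

The following known estimate [7, 8] replaces Lemma 3.3.

**Lemma 5.2 (Random signs).** Let $\eta_a$ be finitely many centered real variables with $|\eta_a|\le\epsilon$. Suppose that any two disjoint subfamilies have maximal correlation at most $1/16$. Then $S=\sum\eta_a$ and $s^2=\sum\mathbb E\eta_a^2$ satisfy
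$$s^2/2\le\mathbb ES^2\le2s^2,\qquad\mathbb ES^4\le c\,(s^4+\epsilon^2s^2),$$
with an absolute constant $c$.

*Proof.* Assign a sign to each index. Let $X$ and $Y$ be the sums over the positive and negative indices, so that $S=X+Y$, and put $T=X-Y$. By (1), $\mathbb ES^2$ and $\mathbb ET^2$ are within a factor 2 of each other. The average of $\mathbb ET^2$ over all sign choices is $s^2$, which proves the first claim.

That claim gives $\|X\|_2\|Y\|_2\le s^2$. By (1) applied to $X^2,Y^2$, and since $X,Y=(S\pm T)/2$,
$$\|XY\|_2\le s^2+\tfrac14\|X\|_4\|Y\|_4\le s^2+\tfrac18\big(\|S\|_4^2+\|T\|_4^2\big).$$
As $S^2=T^2+4XY$, we get $\|S\|_4^2\le3\|T\|_4^2+8s^2$. The average of $\mathbb ET^4$ over signs is at most $3\,\mathbb E(\sum\eta_a^2)^2$. This is at most $3(s^4+2\epsilon^2s^2)$, by the first claim applied to the centered squares. The second claim follows. ∎

### 5.3 Asymptotic Linearity Under Spatial Averaging

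**Theorem 5.3 (Spatially embedded populations).** Under Assumption 5.1, $\bar z$ has a centered Gaussian limit, and (5), (6) and Corollary 4.4 hold with $R$ in place of $N$.

If the locations form a homogeneous Poisson process, then (S2) and (S3) hold almost surely. The conclusions then hold almost surely, provided (S1) and (S4) hold conditionally on the locations.

*Proof.* The $z_j$ are uniformly bounded and $\rho^*$-mixing. Let $\varrho^*$ be their coefficient. It suffices to show that $\Delta(\bar u,\bar v)\to0$ for any two linear functionals $\bar u,\bar v$ of $\bar z$. The proofs in Section 4.3 then apply unchanged.

Fix $k$, and fix $r$ with $\varrho^*(r)\le1/16$. Tile space by cells of side $r$, indexed by $\mathbb Z^d$. Discard each cell that has an index coordinate divisible by $\lfloor R^{1/3}\rfloor$.

Only $O(R^{d-1/3})$ discarded cells meet the ball of radius $R$. Split them into $2^d$ classes according to the parities of their coordinates. Cells in the same class are at distance at least $r$. By Lemma 5.2 and (S3), their total contribution to either unnormalized sum has variance at most $R^{d-1/3+o(1)}$. This is $o(b_R^2)$, since $b_R^2\ge R^{d-o(1)}$.

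The remaining cells form cubes at mutual distance at least $r$. Let $\eta_a$ and $\zeta_a$ be the contributions of cube $a$ to $\bar u$ and $\bar v$. They are uniformly bounded by $R^{d/3+o(1)}/b_R=o(1)$. By the lower bound in Lemma 5.2, for large $R$,
$$\sum_a\mathbb E(\eta_a^2+\zeta_a^2)\le H,$$
where $H>0$ does not depend on $k$ or $r$.

Give cube $a$ the weight $\mathbb E(\eta_a^2+\zeta_a^2)$. Distribute the cubes among $k$ groups, always adding to the lightest group. For large $R$, each group has weight at most $2H/k$. By Lemma 5.2, the group sums then satisfy $\|U_l\|_4,\|V_l\|_2\le L/\sqrt k$ for large $R$, with $L$ depending only on $H$. Lemma 3.2 gives
$$\limsup_R|\Delta(\bar u,\bar v)|\le c\,\big(k^{-1/4}+k\varrho^*(r)\big).$$
Let $r\to\infty$ and then $k\to\infty$.

For Poisson locations, (S2) is the strong law of large numbers. The count in the unit cube with index $a\in\mathbb Z^d$ has a finite exponential moment. It therefore exceeds $(d+1)\log(2+\|a\|)$ with probability $O((2+\|a\|)^{-d-1})$. The Borel–Cantelli lemma gives (S3). ∎

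Some restriction on clustering is needed, even for bounded variables.

**Example 5.4 (Clusters).** Let $d=1$. For each integer $a\ge1$, place $a$ subsystems at the point $a^2-1$, so that $N_R\sim R/2$. Let $x_j(t+1)=\sin w_j(t)$. In cluster $a$, take $w_j=s_j+2\pi\epsilon_a$, where the $s_j$ are fair signs and $\epsilon_a$ is as in Example 4.6. These variables are independent and are redrawn at each time. The initial states are independent fair signs times $\sin1$.

Different clusters are independent. With $h=1$, the covariance of $\bar z$ is constant and nonsingular, and its fourth moments are bounded. Thus all hypotheses of [1, Thm. 5.8] hold.

The product computation of Example 4.6 gives
$$(\bar x^+,\bar w)\Rightarrow(G\sin1,\ G+2\pi J).$$
Here $G$ is standard Gaussian, and $J$ is independent of $G$ with characteristic function
$$\exp\Big(-\int_0^1\frac{1-\cos(\sqrt2\,\theta s)}s\,ds\Big).$$
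Let $q$ be the density of $G+2\pi J$, which is not Gaussian. Integration by parts in $G$ shows that the double limit in (5) is $-\sin(1)\,q'(\omega)/q(\omega)$. This is not linear.

## 6. Conclusions

The pointwise theorems of [1] are false as stated, but the linearizing effect they describe survives. For sequences, their hypotheses alone give formula (6) for observations with Gaussian error. Bounded moments of order $p>2$ for the noises and initial states then give their linear map at every point as the error vanishes. The same holds for spatial populations with bounded variables and no large clusters. In both settings, the result comes from a single integration by parts over finitely many nearly independent blocks. We have not examined the results of [1] on time-invariant limits and convergence rates.
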